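# Lower Bounds for a Multicommodity Scaling Algorithm with Random Arc Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The scaling algorithm of Schneur and Orlin lowers a quadratic penalty function by sending flow around negative cycles, one commodity at a time. Its iteration bound relies on ignoring cycles whose mean cost is too close to zero. With unit demands and a threshold of $\tau$ times the penalty parameter, the first phase takes at most $1/\tau$ times a polynomial number of iterations. We show that the factor $1/\tau$ is necessary under every rule for selecting commodities and cycles, even when the arc costs are independent samples from a fixed bounded distribution with a bounded density. On suitably designed networks with $n$ nodes, with high probability, every execution from the algorithm's own initial solution takes at least $\min\{2^{n^\gamma},1/(n\tau)\}$ iterations for all $0\le\tau\le1/n$, where $\gamma>0$ is a constant. The same bound holds with two commodities and unit capacities if the starting flow may depend on the costs and on $\tau$.

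## 1. Introduction

Multicommodity flow problems model traffic, freight or messages that compete for the capacity of one network. A simple way to attack them is to replace the capacity constraints by a penalty and to improve the flow of one commodity at a time. Algorithm SAM.M of Schneur and Orlin [1995] does this in phases. A phase has a step size $\delta$ and a penalty parameter $\rho$, and it sends $\delta$ units around negative cycles until none is left.

The iteration bound of Schneur and Orlin (their Theorem 4) is for a restricted version, which uses only cycles of mean cost at most $-\delta^2\rho$. There are two reasons to suspect that this threshold is merely a device of the proof. First, for one commodity with linear costs, a good selection rule makes cycle canceling strongly polynomial with no threshold (Goldberg and Tarjan [1989]). Second, bad examples in network flows are often fragile. The successive shortest path algorithm, for instance, becomes polynomial when the costs are randomly perturbed (Brunsch et al. [2015]). Schneur and Orlin themselves regard costs as inexact, and their problem generator draws them from a uniform distribution.

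In this paper we show that a good rule and random costs together cannot replace the threshold. The number of iterations can be inversely proportional to the threshold, up to a polynomial factor, all the way down to exponentially small thresholds. With no threshold, a single phase with unit demands takes $2^{n^\gamma}$ iterations.

With unit demands the penalty function is the potential of a network congestion game (Rosenthal [1973]). Fabrikant, Papadimitriou and Talwar [2004] and Ackermann, Röglin and Vöcking [2008] gave such games in which all improving sequences from some state are exponentially long. Ackermann and Skopalik [2008] proved hardness results for a constant number of players confined to their own subnetworks. These constructions choose the delay functions adversarially. For randomly perturbed delays, Giannakopoulos, Grosz and Melissourgos [2022] proved polynomial bounds on restricted classes of networks. Giannakopoulos [2023] proved a general bound for $(1+\varepsilon)$-approximate equilibria that is linear in $1/\varepsilon$. Our model differs from theirs in that the penalty is fixed and only the arc costs are random.

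The closest lower bound is due to Michel and Scott [2024]. They showed that 3-FLIP for the maximum cut problem has *some* execution of length $2^{\Omega(\sqrt n)}$ on certain graphs with uniformly random weights. We borrow their idea of running a binary counter on gains adjusted by random subset sums (see also Lueker [1998]). In their example the selection rule supplies the right subsets, and the greedy rule avoids the long execution. We know of no published lower bound for multicommodity rerouting with random costs.

The difficulty in treating *every* execution is the following. The objective is polynomially bounded, so almost all steps of a long execution must have exponentially small gain. The network is fixed before the costs are drawn, and the selection rule does not cooperate. The network must therefore force the algorithm to find these near ties.

Our network contains *meters*, which measure its own costs, and a *clock*, in which two commodities simulate a Turing machine. Accurate measurements let the clock run longer, and a longer run can search for the subset sums that make the next meter more accurate. The gain in accuracy comes from the weighing designs of Hotelling [1944]. The clock uses a grid of crossing paths similar to that of Ackermann, Röglin and Vöcking. That two alternately rerouted paths can encode a computation is known, without costs, from Ito et al. [2022].

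Section 2 describes the scaling phase and states the results. Section 3 develops the tools that control the network, and Section 4 presents the clock and the meters. We prove the lower bounds in Section 5 and discuss their scope in Section 6.

## 2. The Scaling Phase and Its Threshold

We consider a directed network with $n$ nodes and $K$ commodities, each with one source, one sink and unit demand. Arc $a$ has a capacity $u_a$ and a cost $c_a$ common to all commodities. If $x_a$ is the total flow on $a$, the penalty objective is

$$f(x)=\sum_a c_ax_a+\rho\sum_a\max\{0,x_a-u_a\}^2 .$$

With unit demands, SAM.M begins with $\delta=1$ and with the *shortest path solution*, which sends each commodity along a cheapest path.

A *move* is a change in the integral flow of one commodity that decreases $f$, and its *gain* is the decrease. A *$\tau$-execution* is any sequence of moves that ends at a flow with no 1-cycle of mean cost less than $-\tau\rho$. The first phase of SAM.M is a $0$-execution, and the restricted version is a $1$-execution. The definition allows any order of commodities, any choice of cycles, and complete reoptimization of a commodity in one move.

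The shortest path solution has minimum shipping cost and a penalty of at most $\rho nK^2$. A phase that uses only cycles of mean cost at most $-\tau\rho$ therefore has at most $nK^2/(2\tau)$ iterations. This is the counting argument of Schneur and Orlin. Our theorems show that its dependence on $\tau$ is the right one.

Throughout, we fix $\rho>0$ and a distribution on a bounded subset of $[0,\infty)$ that has a bounded density. The arc costs are independent samples from it. Constants may depend on $\rho$ and on the distribution, and $1/0=\infty$.

**Theorem 1:**

For every sufficiently large integer $L$ there is a feasible instance with unit demands, positive integer capacities, and $n,K\le L^{O(1)}$, for which the following holds with probability at least $1-2^{-L}$. For every $\tau\in[0,1/n]$, every $\tau$-execution from the shortest path solution has at least $\min\{2^L,1/(n\tau)\}$ moves.

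**Theorem 2:**

For every sufficiently large integer $L$ there is an instance with two commodities, unit demands, unit capacities and $n\le L^{O(1)}$, for which the following holds with probability at least $1-2^{-L}$. For every $\tau\in[0,1/n]$ there is a feasible integral flow, depending on the costs and on $\tau$, from which every $\tau$-execution has at least $\min\{2^L,1/(n\tau)\}$ moves.

We prove both theorems in Section 5. After dividing $f$ by $\rho$, we may assume that $\rho=1$.

**Termination:**
Suppose that a commodity has a move from one path to another with gain at least $2n\tau$. The difference of the paths splits into arc-disjoint residual cycles with fewer than $2n$ arcs in all, and the costs of these cycles add up to minus the gain. One of them has mean cost less than $-\tau$. Hence a $\tau$-execution cannot end while such a move exists.

## 3. Controlling the Network

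### 3.1 Skeletons

We describe each instance by a *skeleton*, a digraph without parallel arcs that has at most $m$ arcs and at most $m$ commodities. Here $m\ge L$ is a power of two, polynomial in $L$, which is chosen in Section 5. Let

$$H=m^{12},\qquad \Gamma=m^8,\qquad \sigma=\sqrt H=m^6 .$$

Each skeleton arc has a capacity and an integer *weight*. A *gate* has weight $H$, and every other arc has weight between $0$ and $3m^2\Gamma$. Some arcs other than gates are *discounted*.

Let $\mu$ be the mean arc cost, and let $B$ be an integer with $2\Gamma\le\mu B\le3\Gamma$. To obtain the instance, replace each skeleton arc by a path of $H$ arcs, or of $H-B$ arcs if it is discounted. If its weight is $\omega$, give $\omega$ of these arcs its capacity and give the others capacity $m$. When all commodities use simple paths, an excess $e$ on the skeleton arc then costs $\omega e^2$.

Let $w(a)$ be the cost of skeleton arc $a$ minus $\mu H$, and extend $w$ additively to paths. By Hoeffding's inequality, $w(a)$ is within $\Gamma/m$ of its mean except with probability $e^{-\Omega(m^2)}$. We henceforth assume that

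$$\sum_a|w(a)-\mathbb E\,w(a)|\le\Gamma. \tag{1}$$

In particular, a signed sum of $w$ over distinct undiscounted arcs is at most $\Gamma$ in absolute value.

A *route* of a commodity is a path from its source to its sink with the fewest skeleton arcs.

**Lemma 1:**

Every cheapest path is a route. If the starting flow uses routes and has penalty at most $3m^3\Gamma$, then after any sequence of moves every commodity uses a route and no gate is overloaded.

**Proof:**

Every skeleton arc costs within $4\Gamma$ of $\mu H$. Since $H=m^4\Gamma$, the first claim follows. Let $h\le m^2$ be the total length of the starting routes. At the start, $f\le h(\mu H+4\Gamma)+3m^3\Gamma$. An integral flow that does not consist of routes has $f\ge(h+1)(\mu H-4\Gamma)$. A flow that overloads a gate has $f\ge h(\mu H-4\Gamma)+H$. For large $m$, both values exceed the starting value. ∎

In the construction for Theorem 1, each commodity with more than one route has a *home route* containing one discounted arc, and its other routes contain none. By (1), the home route is cheaper than each other route by an amount between $\Gamma$ and $4\Gamma$. The shortest path solution thus has every commodity at home.

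### 3.2 Changing capacities by a program

A *working network* consists of gates and of *toll arcs* of weight at most $m\Gamma$. It has its own commodities, each with a home route. We represent each working arc by three skeleton arcs in series. The middle one carries the weight, and the other two have weight zero.

Each working arc has a nonnegative integer *allowance*, which acts as its capacity for the working commodities. The home routes respect the initial allowances. A *program* is a deterministic algorithm that changes the allowances by two instructions:

* **raise**$(a)$ increases the allowance of $a$ by one. It is always possible.
* **take**$(A)$, for a set $A$ of gates, is possible when some gate in $A$ carries less flow than its allowance. It decreases the allowance of one such gate by one and tells the program which gate this was. We also allow $A$ to be a single toll arc with positive allowance, and then the instruction is always possible.

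The program has no other access to the costs or the flows.

**Lemma 2:**

A working network and a program of at most $T$ steps can be extended to a skeleton, of size polynomial in $T$ and in the size of the working network, with the following properties.

a) The instance is feasible and has positive integer capacities.

b) Along any sequence of moves from the shortest path solution, the instructions are carried out one at a time and in order. The working commodities keep their routes. They move as if the current allowances were the capacities, and never overload a gate.

c) Whenever the pending instruction is possible, there is a move with gain at least $\Gamma$.

**Proof:**

*Events.* An event is a commodity with its own source and sink and two routes, home and *fired*. The first arc of the home route is private and discounted, with capacity $0$ and weight $3m^2\Gamma$. The two routes together contain the middle arc of at most one working arc. Their remaining arcs are gates or have weight zero.

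Switching routes changes the shipping cost by at most $4\Gamma$ and the penalty on a toll arc by at most $2m^2\Gamma$. An event can therefore fire, with gain at least $\Gamma$, whenever this overloads no gate, and it never returns home. The only initial penalties will be those on the first arcs of events, so Lemma 1 applies.

*Preconditions.* A clause is a set of $r$ events of which at least one must have fired. To impose it on an event, put a gate of capacity $r$ on the fired route of that event. For each member $e$ of the clause, put a new gate of capacity 1 on the home route of $e$, and create a *relay* event. The relay has two routes of three arcs each. The middle arc of its home route is the clause gate, and the middle arc of its fired route is the new gate.

The relay can fire exactly when $e$ has fired, and the clause gate has room exactly when some relay has fired. An event may have several clauses. Events can thus evaluate any monotone circuit.

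*Actions.* For each $i\le T$ and each working arc $a$, create two *action* events. The raising action has $a$ on its home route, and the taking action has $a$ on its fired route. In both cases we mean the middle arc of $a$, and it is followed by a single arc to the sink. Give this middle arc capacity $T$ plus the initial allowance. The capacity left for the working commodities is then always the current allowance.

The fired routes of all actions with index $i$ share an *arbiter*, a gate of capacity 1 placed after their clause gates. A single arc leads from it to the sink of a raising action, or to the middle arc used by a taking action. At most one action with index $i$ ever fires.

Whether instruction $i$ permits a given action is a function of the earlier actions, and it has a circuit of polynomial size. By De Morgan's laws we may take this circuit to be monotone in the inputs "action $e$ fired" and "another action with the same index as $e$ fired". Evaluate it by events. Give the action two preconditions: the output of this circuit has fired, and (for $i>1$) some action with index $i-1$ has fired. By induction on $i$, only permitted actions fire. If instruction $i$ is possible, then either a permitted action can fire or an event in its circuit, or a relay, can. This gives (b) and (c), provided that the routes are as stated.

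*Routes.* Separate consecutive gates by private arcs of weight zero, and use such arcs near the source to equalize the two routes of each event other than a relay. Arcs that leave the working network end at sinks of events, so the working commodities get no new routes. The outer arcs of a relay meet its terminals, so no other commodity can use them, and the relay has no other path of at most three arcs. A path of any other event must follow one of its two routes until it reaches the sink, an arbiter or a working arc. From there the stated continuation is the unique shortest one.

*Part (a).* For each skeleton arc, add a commodity with a new source joined to its tail and a new sink joined from its head, and increase the capacity of the arc by one. This commodity has only one route. Finally, give every commodity a private path that is longer than all routes. The new arcs have weight zero. These paths form a feasible flow, and nothing else changes. ∎

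We keep each toll either *off*, with allowance equal to the number of working commodities, or *on*, with allowance zero. A toll that is on will be accessible to only one commodity. The *price* of a route is its value of $w$ plus the weights of its tolls that are on. The gain of a working move is then the decrease in price.

### 3.3 Subset sums and dials

**Lemma 3:**

Let $Y$ be a fixed bounded random vector in $\mathbb R^W$ with mean zero and a bounded density. A *batch* consists of $G$ groups of $3WL+1$ independent vectors, each a sum of $H$ independent copies of $Y$. There is a choice of $G=L^{O(1)}$, independent of $m$, such that for any fixed target $y$ with $\|y\|_\infty\le\sigma$ the following holds with probability at least $1-4^{-L}$. For each $q=0,\dots,3L$, some subset of the first $Wq+1$ vectors of some group has a sum within $\sigma2^{-q}$ of $y$ in every coordinate.

**Proof:**

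By the local limit theorem, the density of $h^{-1/2}(Y_1+\dots+Y_h)$ converges uniformly to the normal density with the covariance of $Y$ (Bhattacharya and Rao [1976], Theorem 19.1). So there are constants $C_1,C_2>0$ such that for all large $h$ this density is at least $C_1$ on $[-2,2]^W$ and at most $C_2$ everywhere.

Fix $q$ and a group, and let $r=Wq+1$ and $v=(2\cdot2^{-q})^W$. A nonempty subset succeeds with probability between $C_1vr^{-W/2}$ and $C_2v$. Two distinct nonempty subsets both succeed with probability at most $(C_2v)^2$, as we see by exposing last a vector that lies in only one of them. Let $Z=(2^r-1)v\ge1$. By the second moment inequality, some subset succeeds with probability at least

$$\frac{C_1^2r^{-W}Z^2}{C_2Z+C_2^2Z^2}\ \ge\ \frac{C_1^2\,r^{-W}}{C_2+C_2^2}.$$

Polynomially many groups reduce the failure probability for each $q$ to $4^{-L}/(3L+1)$. ∎

A *dial* is a series of $k$ pairs of parallel gates, followed by toll arcs of weights $1,2,4,\dots,16\Gamma$. Let $d_i$ be $w$ of the second gate of pair $i$ minus $w$ of the first. A *setting* selects one gate from each pair, recorded by $z\in\{0,1\}^k$, and switches on tolls of total weight $r$. Relative to the zero setting, it adds the *value* $d\cdot z+r$ to the price.

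The numbers $d_i$ are of the kind considered in Lemma 3, with $W=1$. We arrange them in $3L$ batches with targets $2^{-1},\dots,2^{-3L}$, and add unused pairs so that $k$ is a power of two. We assume that the conclusion of Lemma 3 holds for every batch of every dial.

**Lemma 4:**

Let $\hat d$ be an estimate of $d$ with entries of $O(L)$ bits, and let $\Gamma4^{-L}\le\eta\le\Gamma$. There is a computation, called *tuning*, which takes space $L^{O(1)}$ and time $L^{O(1)}\Gamma/\eta$. After it, for any $y\in[0,32\Gamma)$, we can find in time $L^{O(1)}$ a setting whose value is within $\eta+2\|\hat d-d\|_1$ of $y$.

**Proof:**

Let $q$ be the least integer with $3L\Gamma2^{-q}\le\eta/2$. Then $0\le q\le3L$. In each batch, enumerate the subsets named in Lemma 3, and keep one whose estimated sum is closest to the target. Its true sum misses the target by at most $\sigma2^{-q}\le\Gamma2^{-q}$ plus twice the total estimation error in that batch.

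Given $y$, let $r=\lfloor y\rfloor$, and use the subsets that correspond to the ones among the first $3L$ binary digits of $y-r$. The truncation error is at most $2^{-3L}\le\eta/2$. ∎

## 4. The Clock and the Meters

### 4.1 Crossing two layered graphs

Let $D_1$ and $D_2$ be layered digraphs with $N$ layers of arcs, each with one entry and one exit. Paths of $D_1$ cross the layers in the order $1,\dots,N$, and paths of $D_2$ cross them in the opposite order. Some pairs of arcs in the same layer, one from each graph, are declared to *conflict*.

Suppose that a layer has $p$ arcs in $D_1$ and $q$ arcs in $D_2$. Replace its $r$-th arc in $D_1$ by a *track* of $2q+1$ gates, whose even-numbered gates are called cells $(r,1),\dots,(r,q)$. Replace its $s$-th arc in $D_2$ by a track of $2p+1$ gates, with cells $(1,s),\dots,(p,s)$. The other gates are *connectors*. Identify the two cells $(r,s)$ when the two arcs conflict. We may also put a private dial at the start of every track.

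**Lemma 5:**

The paths with the fewest arcs from the entry of $D_i$ to its exit are exactly those that follow the tracks of a path of $D_i$. Two such paths, one for each $i$, share an arc if and only if they use conflicting arcs.

**Proof:**

By symmetry let $i=1$. Consider the first arrival of a path at a node of $D_1$ at the end of layer $h$. Tracks of $D_2$ lead only toward lower layers. So the path has stayed in layers $1,\dots,h$, and it has not visited the start of a $D_2$ track of layer $h$. It has therefore just crossed layer $h$, starting on a $D_1$ track.

During this crossing the second index of the cell goes from 1 to $q$. Only connectors of $D_1$ change this index, and each increases it by one. The crossing is thus at least as long as a track, with equality only if it is a track. Crossings of different layers are disjoint, which proves the first claim. The second holds by construction. ∎

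### 4.2 The clock

Fix a deterministic one-tape Turing machine and a tape length, and let a halted configuration be its own successor. A *state* $X$ is a word consisting of a counter $t(X)$ of $L+2$ bits and a configuration. If $t(X)\ge1$ and the machine stays on the tape, let $F(X)$ be the state with the counter decreased by one and the next configuration. We run the machine only on inputs for which it stays on the tape.

For $\lambda\in\mathbb Z_4$ and $X$ in the domain of $F$, encode $(\lambda,X)$ by a word of length $N$. Its first letter is *stop* if $t(X)=1$ and *run* otherwise. Its other letters are the triples $(\lambda,X_h,F(X)_h)$. A deterministic finite automaton can check a decrement and a machine step, so it can recognize these words.

Unrolling the automaton and deleting useless nodes gives a layered graph with a bounded number of arcs per layer and one path for each word. Let $D_1$ be this graph for odd $\lambda$. Let $D_2$ be this graph for even $\lambda$, with its arcs reversed. Two arcs in the same layer, labeled $(\lambda,x,x')$ and $(\lambda+1,y,y')$, conflict if $x'\ne y$. Hence the paths $(\lambda,X)$ and $(\lambda+1,X')$ are free of conflicts exactly when $X'=F(X)$.

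The *clock* is the crossing of $D_1$ and $D_2$, with commodity $i$ traveling through $D_i$. For $2\le\ell\le L+1$ and $\Delta>0$, we say that it is *$(\ell,\Delta)$-set* if, for $i=1,2$, every path $(\lambda,X)$ of $D_i$ with $t(X)<2^{\ell+1}$ has a price within $\Delta/2$ of $t(X)\Delta$ plus a constant that depends only on $i$.

The term $t(X)\Delta$ is a sum of arc values $g_\alpha\in[0,2^\ell\Delta]$. Namely, $g_\alpha=2^b\Delta$ if $\alpha$ records that bit $b\le\ell$ of $t(X)$ is one, and $g_\alpha=0$ otherwise.

**Lemma 6:**

Suppose that the clock is $(\ell,\Delta)$-set and that the two commodities may use any pair of paths without conflicts. Start commodity 2 on $(0,X)$ with $t(X)=2^\ell$, and commodity 1 on $(1,F(X))$. Until commodity 1 leaves the *run* arc, there is a move with gain at least $\Delta$. It leaves only after at least $2^\ell-2$ moves in all. It then holds the state $F^{2^\ell-1}(X)$ and never moves again.

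**Proof:**

At any time there is a follower on some $(\lambda,X')$ and a leader on $(\lambda+1,X'')$, where $X''=F(X')$. Any other path open to the leader holds a predecessor of $X'$. Its counter is $t(X'')+2\le2^\ell+1$, so it is more expensive, and the leader cannot move.

The follower may change to another predecessor of $X''$, which leaves the leader as it is. Its only other option is $(\lambda+2,F(X''))$, which exists exactly when $t(X'')\ge2$. This move lowers its counter by two, gains at least $\Delta$, and makes it the leader.

The leader's state therefore advances one step at a time, from counter $2^\ell-1$ to counter 1. Commodity 1 leads at the odd counters. ∎

### 4.3 The working network

For Theorem 1, the machine in the clock is one that performs tuning, and every track has a dial. Let

$$M=2^{22}k,\qquad \nu=\lceil\log_2N\rceil,\qquad J=L+1+\nu .$$

For $i=1,2$, *family $i$* consists of $D_i$, commodity $i$, and its own meters $0,\dots,J$. Gates join the source of commodity $i$ to the entry of $D_i$, and the exit of $D_i$ to its sink.

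A *meter* has a hub, a sink, nodes $b_0,\dots,b_M$, and $M$ *stations*. Station $s$ has two nodes $p_s,p'_s$ and two commodities $s^+,s^-$, called *probes*, which end at the sink of the meter. Each probe $\pi$ of station $s$ has its own source, a node $v_\pi$, and two arms:

* a *test arm* from $v_\pi$ to $p_s$, consisting of a gate and a toll arc of weight $16\Gamma$;
* a *dial arm* from $v_\pi$ to $p'_s$, consisting of a gate and a dial.

There are gates from the source of $\pi$ to $v_\pi$, from $p_s$ to the hub, and from $p'_s$ to the sink. There are also gates from $b_{s-1}$ to both nodes $v_\pi$, and from $p_s$ and $p'_s$ to $b_s$. The paths from $b_0$ to $b_M$ form the *chain* of the meter.

The *objects* of meter $j$ are $D_i$ and, if $j<J$, the chain of meter $j+1$. Gates lead from the hub to the entry of each object, and from the exit of each object to the sink.

Every working commodity also has a private home route. It consists of a *home gate* and a *home toll* of weight $m\Gamma$, and its first skeleton arc is discounted.

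Before the cells are identified, each family is acyclic. We insert further gates in series, outside the dials and outside $D_i$, so that all paths between the same two nodes of a family have equally many arcs. The exit of $D_{3-i}$ leads to no sink of family $i$. By Lemma 5, the routes of a commodity are therefore exactly its paths within its own family. Initially all tolls are off, gates on home routes have allowance 1, and all other gates have allowance 0.

**Placing commodities:**
Suppose that we are given toll settings and a route for each of some *active* commodities, and that each of these routes is the only route of its commodity within their union. The program puts the commodities on these routes as follows.

1. Switch off the home tolls, and raise the home gates to 1.
2. Take every gate outside the home routes down to 0.
3. Set the other tolls, and raise each gate to the number of given routes through it.
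4. For each active commodity, switch on its home toll and take its home gate.

If an instruction in step 2 is not possible, some commodity is away from home and gains at least $\Gamma$ by returning. If one in step 4 is not possible, the commodity is still at home. Its given route has room, since every other commodity is at home or on its own given route. In our uses that route carries tolls of at most $32N\Gamma\le(m-5)\Gamma$, so moving to it gains at least $\Gamma$. Thus a move with gain at least $\Gamma$ exists until the placement is complete. Inactive commodities stay at home because their other routes are closed.

**Running the clock:**
Given dial settings that make the clock $(\ell,\Delta)$-set, the program places the two commodities as in Lemma 6. It raises all gates of the clock to 1, except the unselected gates of the dials. Any moves made meanwhile are among those allowed in Lemma 6. It then takes the first connector of the *run* track of $D_1$, which becomes possible exactly when the run is over.

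For each remaining layer, the program applies take to the set of first connectors of the $D_1$ tracks until only one is left. That one is used by commodity 1. In this way $L^{O(1)}$ instructions advance the Turing machine by $2^\ell-1$ steps and read its configuration.

### 4.4 Measuring costs

For a probe $\pi$ of station $s$, let $d_\pi$ be the vector of its dial. Let $\theta_\pi$ be $w$ of the path from $v_\pi$ to $b_s$ through the test arm, minus $w$ of the path through the dial arm at the zero setting. A meter is *known within $E$* if the program holds estimates with

$$\sum_\pi\left(|\hat\theta_\pi-\theta_\pi|+\|\hat d_\pi-d_\pi\|_1\right)\le E .$$

Every arc occurs in at most two of these parameters. By (1), zero estimates make any meter known within $2\Gamma$.

**Lemma 7:**

Suppose that a meter is known within $E\le2\Gamma$ and that its dials are tuned with $\eta=16E/M\ge\Gamma4^{-L}$. For any two paths $S,S'$ through the same object, the program can find $w(S)-w(S')$ to within $16\eta$ in $L^{O(1)}$ steps. Until it has done so, there is a move with gain at least $\eta$.

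**Proof:**

Call a station *good* if the errors of its two probes total at most $\eta$. At most $M/16$ stations are not good. The program does not know which they are.

Fix $S$. A probe has a *test route*, through its test arm, the hub and $S$, and a *dial route*, through its dial arm directly to the sink. Switch the tolls of the test arms on and those in the objects off. For a probe $\pi$ of station $s$, the price of the test route minus that of the dial route is

$$V_s+\theta_\pi+16\Gamma-(\text{value of the dial}), \tag{2}$$

where

$$V_s=w(p_s\to\text{hub}\to S\to\text{sink})-w(p'_s\to\text{sink})-w(p_s\to b_s)+w(p'_s\to b_s).$$

By (1), $|V_s|\le\Gamma$. Moreover, $V_s-w(S)$ is the same for all paths $S$ through the object.

Each station keeps an interval, initially $[-\Gamma,\Gamma]$, with midpoint $y_s$. It is *finished* when the interval has length at most $\eta$. While more than $M/16$ stations are unfinished, the program makes the following query with the probes of the unfinished stations.

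1. Compute a setting of the dial of $s^\pm$ for the target $y_s\mp4\eta+\hat\theta_{s^\pm}+16\Gamma$. This target lies in $[11\Gamma,21\Gamma]$.
2. Place each $s^+$ on its test route and each $s^-$ on its dial route.
3. Raise each gate to the number of active probes that have it on either of their two routes.
4. Apply take to the set of first gates of the arms on which the probes were placed.

After step 3 each active probe has exactly two open routes, and no probe obstructs another. Step 4 thus reports a probe that has moved.

At a good station, (2) and Lemma 4 show that the gain of $s^+$ from changing routes is within $3\eta$ of $V_s-y_s+4\eta$. The gain of $s^-$ is within $3\eta$ of $y_s-V_s+4\eta$. One of the two gains is therefore at least $\eta$. Some unfinished station is good, so such a move exists until step 4 is possible.

If $s^+$ is reported, station $s$ keeps the upper half of its interval. If $s^-$ is reported, it keeps the lower half. At a good station these reports imply $V_s>y_s-7\eta$ and $V_s<y_s+7\eta$, respectively. When a good station finishes, the left end of its interval is thus within $8\eta$ of $V_s$. There are $O(ML)$ queries.

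Repeat this for $S'$. At least $7M/8$ stations finish both times. For all but at most $M/16$ of them, the difference of the two left ends is within $16\eta$ of $w(S)-w(S')$. Return a median of these differences. ∎

**Lemma 8:**

Suppose that meter $j$ of each family satisfies the hypotheses of Lemma 7 with $E=E_j=2\Gamma2^{-j}$, and write $\eta_j=16E_j/M$. Then $L^{O(1)}$ measurements suffice for the following.

a) If $j<J$, meter $j+1$ of each family becomes known within $E_j/2$.

b) If $\ell=j-\nu\ge2$, the program obtains estimates for the dials of the clock. After tuning them with $\eta_j$, it can make the clock $(\ell,\Gamma2^{-\ell})$-set.

**Proof:**

Let $\varepsilon=16\eta_j=256E_j/M$ be the error of one measurement.

a) Suppose that paths $S(y)$, $y\in\{0,1\}^Q$, satisfy $w(S(y))=\text{const}+a\cdot y$, where $Q$ is a power of two. Take a Hadamard matrix of order $Q$. For each row $h$, we measure $h\cdot a$ by comparing $S((\mathbf 1+h)/2)$ with $S((\mathbf 1-h)/2)$. The vector of errors has Euclidean norm at most $\varepsilon\sqrt Q$, and the inverse of the matrix divides norms by $\sqrt Q$. We recover $a$ with Euclidean error at most $\varepsilon$, and hence with total absolute error at most $\varepsilon\sqrt Q$.

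Fix a sign, and consider the paths in the chain of meter $j+1$ that pass through the probes of that sign. Choosing an arm at each station, with the dials at zero, gives such a set of paths with $Q=M$ and coefficients $\theta_\pi$. Using all dial arms and choosing a gate in each pair gives one with $Q=Mk$ and coefficients $d_\pi$. The total error for both signs is at most

$$2\left(\sqrt M+\sqrt{Mk}\right)\varepsilon\le1024\,E_j\sqrt{k/M}=E_j/2 .$$

b) For each node $x$ of $D_i$, fix a path $I_x$ from the entry to $x$ and a path $O_x$ from $x$ to the exit. For an arc $\alpha=(x,y)$, with all dials at zero, let

$$\beta_\alpha=w(I_x\,\alpha\,O_y)-w(I_xO_x).$$

Along any path $P$ of $D_i$, these numbers add up to $w(P)$ minus a constant. Each $\beta_\alpha$, and each entry of a dial vector, is a difference of two paths, so we can measure it to within $\varepsilon$.

Let $\Delta=\Gamma2^{-\ell}$, and set the dial of $\alpha$ for the target $16\Gamma+g_\alpha-\hat\beta_\alpha\in[14\Gamma,19\Gamma]$. By Lemma 4, the error on one track is at most $\varepsilon+\eta_j+2k\varepsilon\le4k\varepsilon$. The error on a path is at most $4kN\varepsilon=N\Gamma2^{-j-11}\le\Delta/2$. ∎

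## 5. Analysis of the Number of Iterations

### 5.1 Starting from the shortest path solution

We are now ready to prove Theorem 1. We apply Lemma 2 to the working network of Section 4.3 and to the following program.

```plaintext
begin
  set all estimates for meter 0 of each family to zero;
  for j := 0 to J do
  begin
    tune the dials of meter j of each family with η_j;
    if j < J then estimate meter j+1 of each family;   (Lemma 8a)
    if j − ν ≥ 2 then
    begin
      estimate and tune the dials of the clock;        (Lemma 8b)
      store the clock settings for ℓ = j − ν;
      run the clock once with these settings;
    end
  end
end
```

**Proof of Theorem 1:**

*Tuning.* In stage $j$ we have $\eta_j=32\Gamma2^{-j}/M$, which lies in $[\Gamma4^{-L},\Gamma]$ for large $L$. One tuning takes $L^{O(1)}2^j$ machine steps. If $j\le\nu+2$, this is polynomial, and the program performs the tuning itself.

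Otherwise it uses the clock with the settings stored in stage $j-1$. One run advances the machine by $2^{j-1-\nu}-1\ge2^j/(8N)$ steps, and the next run resumes from the configuration just read. So $L^{O(1)}$ runs complete the tuning. By induction and Lemma 8, meter $j$ is known within $E_j$ at the start of stage $j$, and the whole program has $L^{O(1)}$ steps. We cut it off at this number of steps on all other histories.

*Size.* As long as $\Gamma\le2^L$, every number handled by the program is a dyadic rational with $O(L)$ bits. The quantities $k$, $N$, $M$ and $J$, the size of the working network, and the length of the program are then bounded by polynomials in $L$ that do not depend on $m$. By Lemma 2, so are the numbers of arcs and commodities of the skeleton. Let $m$ be the least power of two above these bounds and above $L$. Then $\Gamma=m^8\le2^L$ for large $L$, and $n\le2mH=L^{O(1)}$.

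*Probability.* We have assumed only (1) and the conclusion of Lemma 3 for polynomially many batches. These hold together with probability at least $1-2^{-L}$. They do not involve $\tau$ or the execution.

*Number of moves.* Until stage $j$ is complete, there is a move between routes with gain at least $\eta_j$. Indeed, events and placements offer a gain of $\Gamma$, queries offer at least $\eta_j$, and runs of the clock offer at least $\Gamma2^{\nu-j}\ge\eta_j$.

Let $j$ be the last stage with $\eta_j\ge2n\tau$. It exists because $\eta_0\ge2\ge2n\tau$. By the termination argument of Section 2, every $\tau$-execution completes stage $j$.

If $j=J$, the last run has $\ell=L+1$, and by Lemma 6 it takes at least $2^{L+1}-2\ge2^L$ moves. If $j<J$, then $\eta_j<4n\tau$, so $\ell=j-\nu$ satisfies

$$2^\ell>\frac{4\Gamma}{NM\,n\tau}\ge\frac4{n\tau}\ge4 .$$

Stage $j$ then ends with a run of at least $2^\ell-2\ge1/(n\tau)$ moves. ∎

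### 5.2 Two commodities

When the starting flow may depend on the costs, no measurement is needed. The two commodities can hold the settings for each other.

**Proof of Theorem 2:**

Take $D_1$ and $D_2$ from Section 4.2, with states that consist of the counter alone. Before reversing $D_2$, extend each arc by $k$ new layers, each consisting of two parallel arcs labeled 0 and 1. The number $k$ is chosen below and is the same for all arcs of an original layer. In a new layer, an arc of $D_1$ conflicts with an arc of $D_2$ when their labels differ.

The skeleton is the crossing of these two graphs, without dials. Every arc is a gate of capacity 1, so every arc of the instance has capacity 1.

Start from two routes without conflicts. By Lemmas 1 and 5, the flow always consists of such a pair. The two routes agree on all the new labels, and a move changes only one route. Hence these labels never change.

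Consider an original layer, with $W$ arcs in $D_1$ and $D_2$ together. If its new labels are $z\in\{0,1\}^k$, the values of $w$ on its $W$ extended arcs form a vector $\beta+\sum_hz_hd_h$. The vectors $d_h$ are independent. Each is a sum of $H$ independent copies of a bounded vector $Y$ with mean zero, and only finitely many distributions of $Y$ occur. Since every track has a private connector, $Y$ has a bounded density. Thus Lemma 3 applies.

Let $k_0$ be the size of a batch, and let $R=L^3k_0$. For each unit vector $e_\alpha$ and each sign, provide $R$ batches with target $\pm\sigma e_\alpha$, and one batch with target $\pm\sigma2^{-i}e_\alpha$ for each $i=1,\dots,2L$. This fixes $k=2W(R+2L)k_0$. Choose $m$ to be the least power of two above $L$ and the size of the skeleton.

Each coordinate of $\beta$ is a sum of $O(kH)$ independent centered costs. By Hoeffding's inequality, $\|\beta\|_\infty\le\sigma L\sqrt k\le(R-1)\sigma$, except with probability $e^{-\Omega(L^2)}$. With probability at least $1-2^{-L}$, this bound holds in every layer, (1) holds, and every batch satisfies Lemma 3.

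Let $2\le\ell\le L+1$ and $\Delta=\sigma2^{-\ell}$, so that $\|g-\beta\|_\infty\le R\sigma$. Expand each coordinate of $(g-\beta)/\sigma$ into a sign, an integer part and $2L$ binary digits, and select the corresponding subsets with $q=3L$. This gives labels $z$ with

$$\Big\|\beta+\sum_hz_hd_h-g\Big\|_\infty\le\sigma4^{-L}+k\sigma8^{-L}\le2\sigma4^{-L}.$$

There are $O(L)$ original layers, so the error on a path is at most $\Delta/2$. The clock is therefore $(\ell,\Delta)$-set.

Take the largest $\ell\le L+1$ with $\sigma2^{-\ell}\ge2n\tau$. It is at least 2. Start from the two routes of Lemma 6 with these labels, which form a feasible flow. Every $\tau$-execution has at least $2^\ell-2$ moves. If $\ell=L+1$, this is at least $2^L$. Otherwise it is at least $2^{\ell-1}>\sigma/(8n\tau)\ge1/(n\tau)$. ∎

## 6. Extensions and Summary

With unit demands, a first phase that uses only cycles of mean cost at most $-\tau\rho$ has at most $nK^2/(2\tau)$ iterations. We have shown that the dependence on $\tau$ cannot be improved. No selection rule has a bound of $\tau^{-a}$ times a polynomial in the size of the instance for any $a<1$, and none has a polynomial bound at $\tau=0$. This remains true in expectation when the costs are independent and uniform. Since a move may reroute a whole commodity, the bounds also apply to all better-response and best-response sequences in the associated congestion game.

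The networks are designed and only the costs are random. The polynomial that bounds their size is large, so the results do not predict the behavior of SAM.M on the grids used in its computational tests. The exponential bound also needs costs of high precision: if all costs are multiples of $2^{-b}\rho$, every move gains at least $2^{-b}\rho$, and the rounding itself acts as a threshold. We leave open whether Theorem 1 holds with a constant number of commodities.

## References

Ackermann, H., H. Röglin and B. Vöcking. 2008. On the impact of combinatorial structure on congestion games. *Journal of the ACM* 55(6).

Ackermann, H. and A. Skopalik. 2008. Complexity of pure Nash equilibria in player-specific network congestion games. *Internet Mathematics* 5, 323–342.

Bhattacharya, R. N. and R. Ranga Rao. 1976. *Normal Approximation and Asymptotic Expansions.* Wiley.

Brunsch, T., K. Cornelissen, B. Manthey, H. Röglin and C. Rösner. 2015. Smoothed analysis of the successive shortest path algorithm. arXiv:1501.05493.

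Fabrikant, A., C. Papadimitriou and K. Talwar. 2004. The complexity of pure Nash equilibria. *Proceedings of the 36th ACM Symposium on Theory of Computing*, 604–612.

Giannakopoulos, Y. 2023. A smoothed FPTAS for equilibria in congestion games. arXiv:2306.10600.

Giannakopoulos, Y., A. Grosz and T. Melissourgos. 2022. On the smoothed complexity of combinatorial local search. arXiv:2211.07547.

Goldberg, A. V. and R. E. Tarjan. 1989. Finding minimum-cost circulations by canceling negative cycles. *Journal of the ACM* 36, 873–886.

Hotelling, H. 1944. Some improvements in weighing and other experimental techniques. *Annals of Mathematical Statistics* 15, 297–306.

Ito, T., Y. Iwamasa, N. Kakimura, Y. Kobayashi, S. Maezawa, Y. Nozaki, Y. Okamoto and K. Ozeki. 2022. Rerouting planar curves and disjoint paths. arXiv:2210.11778.

Lueker, G. S. 1998. Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures and Algorithms* 12, 51–62.

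Michel, L. and A. Scott. 2024. Superpolynomial smoothed complexity of 3-FLIP in Local Max-Cut. arXiv:2310.19594.

Rosenthal, R. W. 1973. A class of games possessing pure-strategy Nash equilibria. *International Journal of Game Theory* 2, 65–67.

Schneur, R. R. and J. B. Orlin. 1995. A scaling algorithm for multicommodity flow problems. Working Paper 3808-95, MIT Sloan School of Management. Published in *Operations Research* 46 (1998), 231–246.
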